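# The Exact Asymptotic Degree of Polynomial Barrier Functions for Finite-Horizon Safety Verification of Smooth Elliptic Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a uniformly elliptic stochastic differential equation on a bounded safe set with $C^{2+\gamma}$ boundary. Xue proved that every threshold strictly above the worst-case finite-horizon exit probability $p^*$ is certified by a polynomial barrier function, with no bound on its degree. For smooth coefficients and boundary, we show that the best threshold certified in degree $N$ is
$$p^*+(\kappa\Lambda+o(1))N^{-2}.$$
Here $\Lambda>0$ is the sensitivity of $p^*$ to a relative increase of the horizon, and $\kappa\in[3,\infty)$ is a universal constant, independent of the system, the sets and the dimension. For every $\theta>0$, degree $N^{1/2+\theta}$ in the state suffices, and the exponent $1/2$ is optimal. Under Xue's original assumptions, the upper bound holds with $N$ the degree in time. For polynomial systems whose safe and initial sets are each given by one nondegenerate polynomial inequality, the sum-of-squares hierarchy obeys the same law with the same constant.

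## 1 Introduction

Finite-horizon safety verification asks whether a stochastic differential equation (SDE) leaves a safe set before time $T$ with probability at most $\epsilon$. A barrier function proves such a bound through a few functional inequalities. For polynomial data, it can be sought by sum-of-squares (SOS) programming.

Xue [1] showed that this method is complete for elliptic systems. If the worst-case exit probability $p^*$ is smaller than $\epsilon$, then a polynomial barrier function exists, and some level of the SOS hierarchy finds one. The proof uses a density argument and gives no information on the degree, which governs the cost of verification.

This paper determines the degree to leading order for smooth data. The obstruction lies where the lateral boundary meets the initial time, since the exit probability is discontinuous there. Magnifying this corner gives an extremal problem for the heat equation on a half-line, which is the same for every system. Its value is the constant $\kappa$.

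Write $\eta=\epsilon-p^*$ for the margin, and let $\eta\downarrow0$. The contributions are as follows.

1. Under exactly the assumptions of [1], there is a polynomial barrier function whose degree in time is at most $(1+o(1))\sqrt{\kappa\Lambda/\eta}$.
2. If the coefficients and boundary are also smooth, the least total degree equals $(1+o(1))\sqrt{\kappa\Lambda/\eta}$ for every instance. In the state variables, degree $O(\eta^{-1/4-\theta})$ suffices, and degree of order $\eta^{-1/4}$ is necessary.
3. For polynomial systems with nondegenerate one-inequality set descriptions, the SOS hierarchy loses nothing to leading order.

We characterize $\kappa$ variationally and prove $3\le\kappa<\infty$. We do not obtain its numerical value.

### Related Work

Stochastic barrier certificates were developed in [3], and finite-horizon versions in [4,5]. Besides [1], completeness has recently been proved for reach-avoid properties [2] and almost-sure temporal specifications [6]. Miller, Tacchi, Henrion and Sznaier [7] prove convergence of a closely related SOS hierarchy without ellipticity. These results are qualitative. For the time-independent exit-location hierarchy of [8], upper bounds on the error are given in [9].

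For static polynomial optimization, optimal worst-case orders of convergence appear in [10,11]. They concern objectives of bounded degree, whereas here the degree of the barrier function must itself grow. We know of no earlier exact asymptotic law for stochastic barrier functions.

Several ideas below are borrowed.

- Shifting the exit probability in time comes from [1].
- Limit relations between polynomials and entire functions of exponential type go back to Bernstein; see [13].
- Our filters are of de la Vallée Poussin type, and the boundary-layer expansion is classical.
- Approximating a nonpolynomial sum of squares and absorbing the error is also the approach of [11]. Lemma 4 adapts the Chebyshev certificates of [12].
- The local decomposition at the end of Section 4 is a simple relative of that of Fefferman and Phong [14].

**Notations.** Constants $C,c_0>0$ may change from line to line. They may depend on the fixed data and on orders of differentiation, but not on $N$. A quantity is *negligible* if it is $O(N^{-k})$ for every $k$. Smooth means $C^\infty$. We use standard parabolic theory [15] and the theory of entire functions of exponential type [16].

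## 2 Preliminaries

Consider the SDE in $\mathbb R^n$ and its generator,
$$dX=b(X)\,dt+\sigma(X)\,d\mathbf W,\qquad L=b\cdot\nabla+\tfrac12\operatorname{tr}(a\nabla^2),\qquad a=\sigma\sigma^\top .$$
The first assumption is the setting of [1].

**Assumption 1.** The coefficients $b,\sigma$ are locally Lipschitz. The safe set $\mathcal X$ is a bounded open set of class $C^{2+\gamma}$, and $a$ is uniformly elliptic on $\overline{\mathcal X}$. The initial set $\mathcal X_0\subset\mathcal X$ is nonempty and compact.

**Assumption 2.** The coefficients $b,\sigma$ and the boundary $\partial\mathcal X$ are smooth.

Let $p(x,t)$ be the probability that the solution started at $x$ leaves $\mathcal X$ by time $t$. Define
$$p^*=\max_{\mathcal X_0}p(\cdot,T),\qquad \Lambda=\max\{T\,\partial_tp(x,T):x\in\mathcal X_0,\ p(x,T)=p^*\}.$$

As in [1], a *barrier function* is a function $v\in C^{2,1}(\overline{\mathcal X}\times[0,T])$ with
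$$\partial_tv-Lv\ge0\ \text{ on }\overline{\mathcal X}\times[0,T],\qquad v\ge1\ \text{ on }\partial\mathcal X\times[0,T],\qquad v(\cdot,0)\ge0\ \text{ on }\overline{\mathcal X}.\tag{1}$$
Its *value* is $\max_{\mathcal X_0}v(\cdot,T)$.

**Proposition 1** ([1], Lemma 2, Theorem 1 and its proof). *Under Assumption 1, $p$ is the unique bounded classical solution of $\partial_tp=Lp$ with lateral value $1$ and initial value $0$ in $\mathcal X$. It is $C^{2,1}$ up to $\partial\mathcal X$ for $t>0$. Every barrier function satisfies $v\ge p$. For each $\epsilon>p^*$, some polynomial barrier function has value below $\epsilon$.*

Let $\epsilon(m,N)$ be the infimum of the values of polynomial barrier functions of degree at most $m$ in $x$ and at most $N$ in $t$. The entry $\infty$ means no restriction. Let $\epsilon_N$ be the infimum for total degree at most $N$.

**Problem 1.** Determine the asymptotic behaviour of $\epsilon(m,N)-p^*$ and $\epsilon_N-p^*$.

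Rescaling time changes none of these quantities, so all lemmas and proofs take $T=1$.

## 3 Barrier-like Conditions of Optimal Degree

We first describe $p$ near the corner, then define $\kappa$, and then collect the approximation tools. The three lemmas are proved in Appendix A, except for the bound $\kappa\ge3$, which is in Appendix B.

### 3.1 The Boundary Layer of the Exit Probability

Put $d(x)=\operatorname{dist}(x,\partial\mathcal X)$ and $P(y,s)=\operatorname{erfc}\big(y/(2\sqrt s)\big)$. Under Assumption 2, an *admissible operator* $Y$ is a finite, possibly empty, product of fixed smooth vector fields tangent to $\partial\mathcal X$ and operators $N^{-1}\partial_{x_i}$.

**Lemma 1.** *Let Assumption 1 hold.*

*(i) Each $\partial_t^jp$ is a $C^{2,1}$ solution on $\overline{\mathcal X}\times(0,\infty)$, and $\Lambda>0$. For all $j,k\ge0$,*
$$|\partial_t^jp|\le Ct^{-j}(1+d^2/t)^{-k}\quad\text{on }\overline{\mathcal X}\times(0,2].\tag{2}$$

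*(ii) There are $\varphi_N\in C^2(\overline{\mathcal X})$ with $c_0d\le\varphi_N\le Cd$ and $\|\varphi_N\|_{C^2}=O(\log N)$ such that*
$$q_N:=\tfrac12\nabla\varphi_N^\top a\nabla\varphi_N\to1\quad\text{uniformly on }\{\varphi_N\le N^{-1/10}\}.$$
*If $N\varphi_N(x_N)\to y<\infty$, then $p(x_N,s/N^2)\to P(y,s)$ locally uniformly in $s>0$, with all $s$-derivatives.*

*(iii) Under Assumption 2, one can take $\varphi_N=\varphi$ smooth and independent of $N$, with $q_N=1$ near $\partial\mathcal X$. For $t\ge N^{-2}$, (2) also holds for $Yp$, for every admissible $Y$.*

### 3.2 A Universal Half-Line Problem

On the quadrant $y,s\ge0$, set
$$H=\partial_s-\partial_y^2,\qquad \rho=(1+y^2+s)^{1/2},\qquad P_1(y,s)=P(y,s+1),\qquad K_1=\partial_sP_1.$$
Then $HP_1=HK_1=0$, $\int_0^\infty yP\,dy=s$ and $\int_0^\infty yK_1\,dy=1$. Let $\mathcal S^\nu$ consist of the smooth functions with
$$|\partial_y^k\partial_s^jf|\le C\rho^{\nu-k-2j}\qquad\text{for all }j,k\ge0.$$
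Both $P_1$ and $K_1$ belong to $\mathcal S^0$.

A function $f(s)$ has *type $\beta$* if $r\mapsto f(r^2)$ is entire of exponential type at most $\beta$ and grows at most polynomially on $\mathbb R$. Its Fourier transform in $r$ is then supported in $[-\beta,\beta]$. Differentiation and integration in $s$ preserve type.

A *profile of cost $c$ and type $\beta$* is a function
$$V=P_1+(c-1)K_1+W,\qquad W\in\mathcal S^{-3},$$
such that each $V(y,\cdot)$ has type $\beta$ and
$$HV\ge0,\qquad V(0,s)-1\ge0,\qquad V(y,0)\ge0.\tag{3}$$
The profile is *strict* if the three left sides are at least $c_0\rho^{-5}$, $c_0\rho^{-3}$ and $c_0\rho^{-3}$, respectively. Define
$$\kappa=\inf\{c\beta^2/4:\text{ there is a profile of cost }c\text{ and type }\beta>0\}.$$

Write $e^{u\partial^2}$ for the heat semigroup on $\mathbb R$. Functions and measures on $(0,\infty)$ are extended oddly, so on them it acts as the Dirichlet semigroup.

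**Lemma 2.** *(i) $3\le\kappa<\infty$. There are strict profiles of type less than $2$ whose costs are arbitrarily close to $\kappa$.*

*(ii) Let $(D_s)_{s\ge0}$ be nonnegative Radon measures on $(0,\infty)$. Suppose that, for all $s\ge0$, $u>0$ and $\psi\in C_c(0,\infty)$,*
$$\langle D_s,y\rangle\le c,\qquad D_{s+u}\ge e^{u\partial^2}D_s,\qquad s\mapsto\langle P(\cdot,s)+D_s,\psi\rangle\ \text{ has type }2.\tag{4}$$
*Then $\kappa\le c$.*

Part (ii) makes the two constants match. It shows that rough limits of barrier functions do no better than regular profiles.

### 3.3 Polynomial Approximation

**Approximation in time.** Given $0<\beta<\beta'$, choose a real even Schwartz function $\Phi$ with $\hat\Phi=1$ near $[-\beta,\beta]$ and $\hat\Phi=0$ outside $[-\beta',\beta']$. Using convolution in $r$, define
$$(\Pi f)(r^2)=\Phi*[f(r^2)],\qquad (\Pi_Nf)\big(\sin^2\tfrac rN\big)=\Phi*\big[f\big(\sin^2\tfrac rN\big)\big].$$
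The filter $\Pi$ fixes functions of type $\beta$ and produces functions of type $\beta'$. If $\beta'=2$, then $\Pi_Nf$ is a polynomial of degree at most $N$. Indeed, only the modes $\cos(2kr/N)$ with $k\le N$ survive.

We have $\int\Phi=1$, and all higher moments of $\Phi$ vanish. Taylor's formula therefore gives, for any $1$-Lipschitz function $\varrho\ge1$,
$$|h^{(l)}|\le C_l\varrho^{-l}\ \text{ for all }l\quad\Longrightarrow\quad|(h-\Phi*h)^{(i)}|\le C_{i,k}\varrho^{-k}\ \text{ for all }i,k.\tag{5}$$
Replacing $\Phi$ by $A\Phi(A\,\cdot)$ with $A\ge1$ gains a factor $1/A$ on the right.

For even $h$ we have $h'(r)/r=\int_0^1h''(\lambda r)\,d\lambda$. Hence (5) also controls all derivatives in $s=r^2$. Applying this identity at each critical point of $\sin^2(r/N)$ controls the first derivative in $s=N^2\sin^2(r/N)$.

**Approximation in the state.** Let Assumptions 1 and 2 hold. Fix a smooth $g<1$ on $\mathbb R^n$ with $\mathcal X=\{g>0\}$ and $\nabla g\ne0$ on $\{g=0\}$. Fix a cube $\mathcal B$ containing $\overline{\mathcal X}$ in its interior.

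Consider families of smooth functions, indexed by $N$, that are polynomials of degree $O(N)$ in $t\in[0,1]$. A family $f(x,t)$ on $\overline{\mathcal X}\times[0,1]$ is *tame* if there is one exponent $C_0$ such that $|Yf|\le C_YN^{C_0}$ for all admissible $Y$. Let $\mathcal A$ be the class of families $F(x,z,t)$ on $\mathcal B\times[0,1]^2$ such that, for one exponent $C_0$ and all $\alpha,k$,
$$|\partial_x^\alpha\partial_z^kF|\le C_{\alpha,k}N^{C_0}(z+1/N)^{-k}.$$
This class is an algebra. It is closed under differentiation, where for $\partial_t$ we use Markov's inequality.

**Lemma 3.** *The following operations do not increase the degree in $t$.*

*(i) Every tame $f$ has a lift $F\in\mathcal A$, meaning $f(x,t)=F(x,g(x),t)$. If $f$ vanishes on $\partial\mathcal X$, then $f/g$ is tame.*

*(ii) For $F\in\mathcal A$ and $\theta>0$, there are polynomials $\tilde F$ of degree at most $N^\theta$ in $x$ and $N^{1/2+\theta}$ in $z$ such that $F-\tilde F$ and each of its derivatives are negligible.*

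*(iii) If $F\in\mathcal A$ vanishes on $\{z=g(x)\}$, then $F=(z-g)Q$ with $Q\in\mathcal A$.*

### 3.4 The Sufficient and Necessary Degree

**Theorem 1.** *Let Assumption 1 hold.*

*(i) We have*
$$\limsup_{N\to\infty}N^2\big(\epsilon(\infty,N)-p^*\big)\le\kappa\Lambda.$$

*(ii) If Assumption 2 also holds, then for every $\theta>0$,*
$$\lim_{N\to\infty}N^2(\epsilon_N-p^*)=\lim_{N\to\infty}N^2\big(\epsilon(N^{1/2+\theta},N)-p^*\big)=\lim_{N\to\infty}N^2\big(\epsilon(\infty,N)-p^*\big)=\kappa\Lambda.$$

*(iii) If Assumption 2 also holds, there is $c_0>0$ with $\epsilon(m,\infty)\ge p^*+c_0m^{-4}$ for all $m\ge1$.*

**Proof. Part (i).** Fix a strict profile $V$ of type $\beta<2$ and cost $c$ close to $\kappa$. Take $\beta'=2$ in the filters. Write $y=N\varphi_N(x)$ and $s=N^2t$, so that $1\le\rho\le CN$.

*Step 1: The candidate.* Set
$$u=p(x,t+N^{-2})+(c-1)N^{-2}\partial_tp(x,t+N^{-2})+W(y,s).$$
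Then
$$(\partial_t-L)u=N^2(W_s-q_NW_{yy})-N(L\varphi_N)W_y.\tag{6}$$
Where $\rho\le N^{9/10}$, this equals $N^2\big(HV+o(1)\rho^{-5}\big)$. Elsewhere it is $O(N^{-5/2}\log^2N)$.

On $\partial\mathcal X$ we have $u=V(0,s)$. By Lemma 1, the difference $u(x,0)-V(y,0)$ is $O(\rho^{-4})$ and tends to zero uniformly for bounded $y$. It is therefore $o(1)\rho^{-3}$.

*Step 2: Filtering.* Let $e=u-\Pi_Nu$. By (2) and $W\in\mathcal S^{-3}$,
$$|\partial_s^ju|+N^{-2}|\partial_s^jLu|\le C\rho^{-2j}.\tag{7}$$
Substitute $s=N^2\sin^2(r/N)$. Then $\rho$ is $1$-Lipschitz in $r$, and $|s^{(i)}(r)|\le C\rho^{2-i}$ for $i\ge1$. So $u$ and $N^{-2}Lu$ satisfy the hypothesis of (5) with $\varrho=\rho$. Since $\Pi_N$ commutes with $L$,
$$|e|+|\partial_se|+N^{-2}|Le|\le C_k\rho^{-k}\quad\text{for all }k.\tag{8}$$

Suppose $N\varphi_N(x_N)\to y<\infty$. By Lemma 1(ii), the functions $u$ and $N^{-2}Lu$ at $x_N$ converge to $V(y,r^2)$ and $V_{yy}(y,r^2)$. The convergence is bounded and locally uniform, with all $r$-derivatives. Convolution with $\Phi$ fixes both limits. Hence the left side of (8) tends to zero uniformly where $\rho$ is bounded. Together with (8) for $k=6$, this shows that it is $o(1)\rho^{-5}$ everywhere.

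*Step 3: Strict inequalities.* Put $\mu=N^{-7/3}$ and $v_N=\Pi_Nu+\mu(1+t)$. For large $N$, Steps 1 and 2 give
$$(\partial_t-L)v_N\ge c_0N^2\rho^{-5}+\tfrac\mu2,\qquad v_N|_{\partial\mathcal X}\ge1+\mu,\qquad v_N(\cdot,0)\ge c_0\rho^{-3}+\mu.\tag{9}$$
At $t=1$ we have $\rho\ge N$, so $v_N=p+cN^{-2}\partial_tp+o(N^{-2})$ uniformly. Maximizers of $v_N(\cdot,1)$ on $\mathcal X_0$ can accumulate only at maximizers of $p(\cdot,1)$. Thus
$$\max_{\mathcal X_0}v_N(\cdot,1)=p^*+(c\Lambda+o(1))N^{-2}.\tag{10}$$

The function $v_N$ has degree at most $N$ in $t$, with coefficients in $C^2(\overline{\mathcal X})$. Polynomials are dense in that space, so we can replace the coefficients by polynomials and retain (1) and (10). Letting $c\to\kappa$ proves (i).

**Part (ii).**

*Step 4: The degree in the state.* Take $\varphi_N=\varphi$. A tangent field maps $\varphi$ to a smooth multiple of $\varphi$. Hence admissible operators act on functions of $y$ through $y\partial_y$ and $\partial_y$, with smooth coefficients. Both operators preserve each $\mathcal S^\nu$.

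With Lemma 1(iii), it follows that (7) persists when an admissible $Y$ is applied to $u$ and $Lu$. Therefore so does (8). Using also (6), we obtain
$$|Yv_N|\le C,\qquad |Y(\partial_t-L)v_N|\le C(N^2\rho^{-5}+\mu),\qquad |Yv_N(\cdot,0)|\le C(\rho^{-3}+\mu).\tag{11}$$

In particular, $v_N$ is tame. Lift it to $F\in\mathcal A$ and take $\tilde F$ from Lemma 3. Choose a polynomial $g_N$ of degree at most $N^\theta$ that is negligibly close to $g$ in $C^2(\overline{\mathcal X})$. After adding a negligible constant, $0\le g_N\le1$ on $\overline{\mathcal X}$.

The polynomial $\tilde F(x,g_N(x),t)$ is negligibly close to $v_N$ in $C^{2,1}$, so it satisfies (1) and (10). Its degree in $x$ is $O(N^{1/2+2\theta})$, and for small $\theta$ its total degree is $N+o(N)$. Since $\theta$ is arbitrary, all three upper limits in (ii) are at most $\kappa\Lambda$.

*Step 5: An inequality for the gap.* The number $\epsilon(\infty,N)$ is the smallest of the three, so it suffices to bound it from below. Choose $x_0\in\mathcal X_0$ with $p(x_0,1)=p^*$ and $\partial_tp(x_0,1)=\Lambda$. Replace $\mathcal X$ by the component containing $x_0$.

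Let $\Gamma(x,t)$ be the density of the process started at $x_0$ and killed on exit. For $t>0$, it is smooth up to the boundary, solves $\partial_t\Gamma=L^*\Gamma$, is positive inside, and vanishes on $\partial\mathcal X$. By Hopf's lemma, $\Gamma/\varphi$ is smooth and positive on $\overline{\mathcal X}\times(0,\infty)$.

Apply Dynkin's formula to a barrier function $v$, and the Markov property to $p$. Subtracting gives
$$\int_{\mathcal X}(v-p)(x,t)\,\Gamma(x,1-t)\,dx\le v(x_0,1)-p^*,\qquad0\le t<1.\tag{12}$$

Put $w=\Gamma(\cdot,1)/\varphi$. Since $\frac12\nabla\varphi^\top a\nabla\varphi=1$ on $\partial\mathcal X$, the divergence theorem gives
$$\Lambda=-\int_{\mathcal X}L^*\Gamma(x,1)\,dx=\int_{\partial\mathcal X}\frac{w}{|\nabla\varphi|}\,dS.$$
By the coarea formula and Lemma 1(ii), for $\psi\in C_c(0,\infty)$,
$$\frac N\Lambda\int p(x,s/N^2)\,\psi(N\varphi)\,w\,dx\to\langle P(\cdot,s),\psi\rangle.\tag{13}$$
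The left side is bounded uniformly in $s$ and $N$.

*Step 6: Magnifying the corner.* Suppose that, along a sequence $N\to\infty$, there are barrier functions $v^N$ of degree at most $N$ in $t$ and value at most $p^*+c\Lambda N^{-2}$. We must show $c\ge\kappa$. Define nonnegative measures by
$$\langle D^N_s,\psi\rangle=\frac N\Lambda\int(v^N-p)(x,s/N^2)\,\psi(N\varphi)\,w\,dx.$$
By (12),
$$\langle D_s^N,y\rangle\le c\,\sup_x\frac{\Gamma(x,1)}{\Gamma(x,1-s/N^2)}.$$
The right side tends to $c$ for fixed $s$. For each $\lambda<1$, it is bounded on $0\le s\le\lambda^2N^2$.

Let $Q_N(s)$ be the sum of $\langle D^N_s,\psi\rangle$ and the left side of (13). This is a polynomial of degree at most $N$, uniformly bounded on $[0,\lambda^2N^2]$. Thus the functions
$$r\mapsto Q_N\big(\lambda^2N^2\sin^2(r/(\lambda N))\big)$$
are uniformly bounded on $\mathbb R$ and have exponential type at most $2/\lambda$. Such a family is normal, and its limits have the same two properties.

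Take a diagonal subsequence over a countable dense set of functions $\psi$. Along it, $D^N_s\to D_s$ vaguely for every $s\ge0$. Since $\lambda<1$ is arbitrary, the first and third conditions in (4) hold.

*Step 7: The limiting heat inequality.* Let $\psi(y,s')\ge0$ be smooth, with $y$-support in a fixed compact subset of $(0,\infty)$. On that set,
$$N^{-2}L^*\big(w\,\psi(N\varphi,s')\big)=w\psi_{yy}+O(1/N).$$
Since $v^N-p$ is a nonnegative supersolution, integration by parts yields
$$\frac d{ds'}\langle D^N_{s'},\psi\rangle\ge\langle D^N_{s'},\psi_{s'}+\psi_{yy}\rangle-O(1/N).$$

Fix $0\le\psi_0\in C_c^\infty(0,\infty)$. Let $B_\delta$ be smooth and convex, zero on $[0,\delta]$, with $(z-2\delta)_+\le B_\delta(z)\le z$. For $s\le s'\le s+u$, take
$$\psi=B_\delta\big(e^{(s+u-s')\partial^2}\psi_0\big).$$
This function has the required support, and $\psi_{s'}+\psi_{yy}\ge0$ by convexity. Integrate in $s'$, let $N\to\infty$, and then let $\delta\to0$. The result is
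$$\langle D_{s+u},\psi_0\rangle\ge\langle D_s,e^{u\partial^2}\psi_0\rangle.$$
So (4) holds, and Lemma 2(ii) gives $c\ge\kappa$.

**Part (iii).** Let $v$ be a barrier function of degree at most $m$ in $x$. Restrict $v(\cdot,0)$ to an inward normal segment of fixed small length $\ell$. This gives a polynomial $f\ge0$ on $[0,\ell]$ with $f(0)\ge1$.

By Markov's inequality, $f\ge\frac12\max f\ge\frac12$ on an interval of length $\ell/(4m^2)$. Hence $\int_0^\ell zf(z)\,dz\ge c_0m^{-4}$. Integrate over the boundary, use $\Gamma(\cdot,1)\ge c_0d$, and apply (12) with $t=0$. ∎

**Remark 1.** Increasing the horizon to $T(1+h)$ increases $p^*$ by $\Lambda h+o(h)$. Under Assumptions 1 and 2, verification in degree $N$ therefore agrees, to leading order, with exact verification at the horizon $T(1+\kappa N^{-2})$.

## 4 Semidefinite Programming Computation

### 4.1 Algebraic Representations

**Assumption 3.** The coefficients $b,\sigma$ are polynomial. Moreover, $\mathcal X=\{g>0\}$ and $\mathcal X_0=\{g_0\ge0\}$ for polynomials $g,g_0$ whose gradients do not vanish on their respective zero sets.

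This implies Assumption 2. Scale so that $g,g_0<1$. Let $g_b=R_0-\|x\|^2$ be nonnegative on $\overline{\mathcal X}$, and let $g_t=t(T-t)$.

For a finite set $G$ of polynomials, the quadratic module $\mathcal M(G)$ consists of the sums $\sigma_0+\sum_{f\in G}\sigma_ff$ with SOS multipliers. Its truncation $\mathcal M_N(G)$ requires each summand to have degree at most $N$. Putinar's theorem [17] states that, when $G\subset\mathbb R[x]$ contains $g_b$, every polynomial in $x$ that is positive on the set defined by $G$ lies in $\mathcal M(G)$.

Let $\epsilon_N^{\rm SOS}$ be the infimum of the $\epsilon$ for which some $v$ of degree at most $N$ satisfies
$$\begin{aligned}\partial_tv-Lv&\in\mathcal M_N(g,g_b,g_t),& v-1&\in\mathcal M_N(g,-g,g_b,g_t),\\ v(\cdot,0)&\in\mathcal M_N(g,g_b),&\epsilon-v(\cdot,T)&\in\mathcal M_N(g_0,g_b).\end{aligned}$$
This is the hierarchy of [1] without its redundant generator $T^2-t^2$. Adding valid generators does not affect Theorem 2 below.

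**Lemma 4.** *Let $N$ be even and $\mu=N^{-7/3}$. Let $e(\zeta,t)$ be a polynomial of degree at most $m\le N$ in $\zeta$ and at most $N$ in $t$, negligible on a fixed box. For large $N$, $\mu/4+e$ lies in the quadratic module generated by the univariate quadratics defining the box. The summands have degree at most $2m$ in $\zeta$ and at most $N$ in $t$. They are free of $t$ if $e$ is.*

**Proof.** Rescale each interval to $[-1,1]$ and expand $e$ in Chebyshev polynomials. In the variable $t$, use
$$T_k=2T_iT_j-T_{i-j},\qquad i=\lceil k/2\rceil,\quad j=\lfloor k/2\rfloor.$$
This writes $e$ as a combination of terms $AB$ whose coefficients have negligible absolute sum. Here $A,B$ are products of Chebyshev polynomials, each of degree at most $N/2$ in $t$. It remains to certify $1\pm AB$, which follows from
$$\begin{gathered}1\pm AB=\tfrac12(A\pm B)^2+\tfrac12(1-A^2)+\tfrac12(1-B^2),\\ 1-(A_1A_2)^2=(1-A_1^2)+A_1^2(1-A_2^2),\qquad1-T_j(z)^2=(1-z^2)U_{j-1}(z)^2.\end{gathered}$$
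∎

### 4.2 Exact Asymptotics of the SOS Hierarchy

**Theorem 2.** *Under Assumptions 1 and 3,*
$$\epsilon_N^{\rm SOS}=p^*+(\kappa\Lambda+o(1))N^{-2}.$$

**Proof.** Since $\epsilon_N^{\rm SOS}\ge\epsilon_N$, Theorem 1 gives the lower bound. For the upper bound, take $N$ even and $v_N$ satisfying (9)–(11). Let $\epsilon'$ be its value. It suffices to certify $\epsilon'+2\mu$ in degree $N+O(N^{8/9})$.

Tildes denote the approximants of Lemma 3 with $\theta=1/4$. Choose $\mathcal B$ to contain $\{g_b\ge0\}$ in its interior, so that its defining quadratics lie in $\mathcal M(g_b)$. Putinar's theorem and the identity $f(1-f)=f(1-f)^2+f^2(1-f)$ give
$$g(1-g)\in\mathcal M(g,g_b),\qquad g(1-g),\ g_0(1-g_0)\in\mathcal M(g_0,g_b).\tag{14}$$

*Step 1: The lateral condition.* On $\partial\mathcal X$, we have $v_N=1+\pi_N(t)$, where $\pi_N\ge0$ is independent of $x$. Lift $(v_N-1-\pi_N)/g$ to $F\in\mathcal A$, and set
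$$\mathbf v=1+\pi_N+zF,\qquad\tilde{\mathbf v}=1+\pi_N+z\tilde F,\qquad v(x,t)=\tilde{\mathbf v}(x,g(x),t).$$
By the Markov–Lukács theorem, $\pi_N\in\mathcal M_N(g_t)$. Every polynomial of degree $k$ is a difference of two SOS polynomials of degree at most $k+1$. Applying this to $\tilde F(x,g(x),t)$ gives the certificate for $v-1$.

*Step 2: The differential condition.* Put $R=(\partial_t-L)v_N-\mu/4$. By (9) and (11), $0<R\le CN^2$ and $|YR|\le CR$. Thus $\ell=\log R(x,\sin^2(\vartheta/2))$ satisfies $|Y\ell|\le C$ for every nonempty admissible $Y$.

Let $\ell^\dagger$ be the conjugate function of $\ell$ in $\vartheta$. By the Fejér–Riesz theorem, $h=\exp\big(\frac12(\ell+i\ell^\dagger)\big)$ is a real polynomial of degree at most $N$ in $e^{i\vartheta}$, and $|h|^2=R$. Conjugation is bounded on $L^q$ for $1<q<\infty$. Hölder's inequality therefore gives $\|Yh\|_{L^2(d\vartheta)}\le CN$, so the coefficients of $h$ are tame.

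Write $e^{-iN\vartheta/2}h=A+iB\sin\vartheta$, with $t=\sin^2(\vartheta/2)$. Then
$$R=A^2+4g_tB^2,$$
where $A,B$ are tame, of degrees at most $N/2$ and $N/2-1$ in $t$.

Lift $A,B$ to $\mathcal A$, keeping their names. Obtain $\hat L$ from $L$ by replacing $\partial_{x_i}$ with $\partial_{x_i}+(\partial_{x_i}g)\partial_z$. By Lemma 3(iii),
$$(\partial_t-\hat L)\mathbf v=A^2+4g_tB^2+(z-g)Q+\mu/4,\qquad Q\in\mathcal A.$$
Passing to the approximants gives the polynomial identity
$$(\partial_t-\hat L)\tilde{\mathbf v}=\tilde A^2+4g_t\tilde B^2+(z-g)\tilde Q+\mu/4+e.$$
Here $e$ is negligible on $\mathcal B\times[0,1]^2$. It has degree $O(N^{3/4})$ in $(x,z)$ and at most $N$ in $t$. Apply Lemma 4, substitute $z=g(x)$, and use (14). This certifies $(\partial_t-L)v$ in degree $N+O(N^{3/4})$.

*Step 3: The initial condition.* By (9) and (11), the square root of $v_N(\cdot,0)-\mu/4$ is tame. Lifting, dividing and approximating as in Step 2 certifies $v(\cdot,0)$ in degree $O(N^{3/4})$.

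*Step 4: The terminal condition.* The set
$$\Sigma=\{\zeta=(x,z,w):z=g(x),\ w^2=g_0(x)\}$$
is a compact submanifold of the interior of $\mathcal B\times[0,1]\times[-1,1]$. Its two equations have independent differentials.

The function $\epsilon'-v_N(x,1)$ is nonnegative on $\Sigma$. By (11), each of its derivatives there is bounded uniformly in $N$. Extend it constantly along normals and multiply by a cutoff. This gives $F_0\ge0$ on $\mathbb R^{n+2}$ with the same kind of bounds.

Count $w$ among the $x$-variables in the definition of $\mathcal A$. Near $\Sigma$, the variable $z$ is bounded away from zero, and the two equations are local coordinates. Taylor's formula and a partition of unity therefore give
$$\epsilon'-\mathbf v(x,z,1)=F_0+(z-g)Q_1+(w^2-g_0)Q_2,\qquad Q_1,Q_2\in\mathcal A.\tag{15}$$

Let $h$ be a small constant multiple of $\mu^{1/3}=N^{-7/9}$. Choose a partition $\sum_i\chi_i^2=1$ of the box, with $O(h^{-n-2})$ terms, such that $\chi_i$ is supported within $h/2$ of a point $\zeta_i$ and $\partial^\alpha\chi_i=O(h^{-|\alpha|})$. The quadratic Taylor polynomial $q_i$ of $F_0$ at $\zeta_i$ satisfies $|F_0-q_i|\le\mu/4$ on the ball of radius $h$.

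The S-lemma says that a quadratic nonnegative on a ball is a sum of squares of affine functions plus a nonnegative multiple of the ball's defining quadratic. Applying it to $q_i+\mu/2$ yields
$$F_0+\mu=\big(F_0-q_i+\tfrac\mu2\big)+\lambda_i\big(h^2-\|\zeta-\zeta_i\|^2\big)+\sum_{j=1}^{n+3}l_{ij}^2,$$
with $\lambda_i\ge0$ and $l_{ij}$ affine. All terms are nonnegative on the ball, hence uniformly bounded there. The first is at least $\mu/4$ and has derivatives $O(\mu h^{-|\alpha|})$. So, on the ball of radius $h/2$, each term is the square of a function with derivatives $O(h^{-|\alpha|})$.

Multiplying by $\chi_i^2$ and summing gives $F_0+\mu=\sum_kf_k^2$ on the box, with the same derivative bounds. Truncating the Chebyshev series of $f_k$ at degree $N^{8/9}$ makes a negligible error. Calling the truncations $\tilde f_k$, we get from (15)
$$\epsilon'+2\mu-\tilde{\mathbf v}(x,z,1)=\sum_k\tilde f_k^2+(z-g)\tilde Q_1+(w^2-g_0)\tilde Q_2+\mu+e,$$
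with $e$ negligible and of degree $O(N^{8/9})$.

Take the even part in $w$. Each square becomes $A^2+w^2B^2$, with $A,B$ polynomials in $(x,z,w^2)$. Apply Lemma 4 to the even part of $e$ in these variables. Finally, substitute $z=g$ and $w^2=g_0$, and use (14). This gives the last certificate in degree $O(N^{8/9})$. ∎

## 5 Illustrative Examples

**Example 1.** Take the first example of [1]: $dX=d\mathbf W$, $\mathcal X=(-1,1)$, $\mathcal X_0=[-0.1,0.1]$ and $T=1$. Assumption 3 holds with $g=1-x^2$ and $g_0=0.01-x^2$. The series
$$p(x,t)=1-\frac4\pi\sum_{k\ge0}\frac{(-1)^k}{2k+1}\cos\frac{(2k+1)\pi x}2\,e^{-(2k+1)^2\pi^2t/8}$$
gives $p^*\approx0.6338$ and $\Lambda\approx0.4517$. By Theorem 2 and $\kappa\ge3$, certifying a margin $\eta$ requires degree at least $(1.16-o(1))\eta^{-1/2}$. This is consistent with the slow improvement reported in [1]. By Theorem 1, checking positivity exactly instead of by SOS would not change the leading term.

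**Example 2.** Take any instance in $\mathbb R^n$ satisfying Assumptions 1 and 2. A full total-degree template that certifies a margin $\eta$ has at least order $\eta^{-(n+1)/2}$ coefficients. With separate degrees in time and state, Theorem 1 reduces this to $O(\eta^{-(n+2)/4-\theta})$ for every $\theta>0$. No template of the latter kind achieves an exponent below $(n+2)/4$.

## 6 Conclusion

For smooth elliptic systems on smooth bounded safe sets, the least degree of a barrier function for margin $\eta$ is asymptotic to $\sqrt{\kappa\Lambda/\eta}$. The instance enters the leading term only through $\Lambda$. Under Assumption 3, the SOS hierarchy attains the same constant. Under the weaker assumptions of [1], we proved only the upper bound, and only for the degree in time. The value of $\kappa$ and the size of the $o(1)$ term remain open.

## Appendix A

### Proof of Lemma 1

**(i)** For $j=0$, (2) follows from the Burkholder–Davis–Gundy inequality, since exit requires a displacement of at least $d$.

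For $j\ge1$, work on a backward parabolic cylinder at $(x,t)$ whose radius is a small multiple of $\sqrt t$. Apply the rescaled local Schauder estimate to $p$ if the cylinder is interior, and to $1-p$ otherwise. In the second case $d^2\le Ct$. The coefficients do not depend on time, so the estimate can be repeated for difference quotients in $t$. Each repetition costs a factor $C/t$. This proves (2) and the regularity.

The solution $\partial_tp$ is nonnegative. If it vanished at an interior point $(x,t)$, the strong maximum principle would force $p(\cdot,t)=0$ on the component of $x$. This contradicts the boundary value, so $\Lambda>0$.

**(ii)** Choose $\bar d\in C^2(\overline{\mathcal X})$ positive in $\mathcal X$ and equal to $d$ near the boundary. Choose a continuous $h>0$ equal to $(\frac12\nabla d^\top a\nabla d)^{-1/2}$ near the boundary. Let smooth $h_N$ converge uniformly to $h$, so slowly that $\|h_N\|_{C^2}=O(\log N)$. Then $\varphi_N=h_N\bar d$ has the stated bounds, and $q_N\to1$ on the stated set.

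Until it reaches $0$ or $N^{9/10}$, the process $N\varphi_N(X(s/N^2))$ has drift $O(N^{-1}\log N)$ and quadratic variation rate $2+o(1)$. By the Dambis–Dubins–Schwarz theorem, its hitting time of zero converges in law to that of a Brownian motion with variance rate $2$ started at $y$. The latter has distribution function $P(y,\cdot)$. The derivatives converge by (2) and the Arzelà–Ascoli theorem.

**(iii)** Near the boundary, let $\varphi$ be the distance to $\partial\mathcal X$ in the metric $(a/2)^{-1}$. Extend it smoothly and positively to $\mathcal X$. In normal coordinates $(\omega,z)$, with $z=\varphi$,
$$L=\partial_z^2+b_0\partial_z+L',$$
where $L'$ contains only $\omega$-derivatives.

With a cutoff $\chi$ and $\xi=z/\sqrt t$, seek
$$p_J=\chi(z)\sum_{j<J}t^{j/2}U_j(\omega,\xi),\qquad U_0=\operatorname{erfc}(\xi/2).$$
Expand the coefficients in powers of $z=\xi\sqrt t$. For $j\ge1$ this gives
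$$-U_j''-\tfrac\xi2U_j'+\tfrac j2U_j=F_j,\qquad U_j|_{\xi=0}=0,$$
where $F_j$ depends on the earlier terms, is smooth in $\omega$, and is Schwartz in $\xi\ge0$.

The homogeneous equation has the positive solution $e_j(\xi)=\int_\xi^\infty(\zeta-\xi)^je^{-\zeta^2/4}d\zeta$, which is comparable to $(1+\xi)^{-j-1}e^{-\xi^2/4}$. Reduction of order gives the Schwartz solution
$$U_j=e_j(\xi)\int_0^\xi e^{-\zeta^2/4}e_j(\zeta)^{-2}\int_\zeta^\infty e^{\zeta'^2/4}e_j(\zeta')F_j(\zeta')\,d\zeta'\,d\zeta.$$

The residual $(\partial_t-L)p_J$ is a finite sum of terms $t^{i/2}f(x)F(\omega,\xi)$, with $i\ge J-2$, $f$ smooth and $F$ Schwartz in $\xi$. Extended by zero to $t\le0$, it has any prescribed number of continuous derivatives once $J$ is large. By Schauder theory and the uniqueness in Proposition 1, the same is true of $p-p_J$. Hence any prescribed derivatives of $p-p_J$ are $O(t^k)$, which is within the bound (2).

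The form of each term of $p_J$ is preserved by $\partial_\omega$, $z\partial_z$, $\sqrt t\,\partial_z$ and $t\partial_t$. Since $N^{-1}\le\sqrt t$, the claim follows. ∎

### Proof of Lemma 2

**(i)** If $V$ has cost $c$ and type $\beta$, then $V(y/\lambda,s/\lambda^2)$ has cost $\lambda^2c$ and type $\beta/\lambda$. This follows from Taylor's formula, which shows that
$$P(y,s+\lambda^2)-P_1-(\lambda^2-1)K_1\quad\text{and}\quad\partial_sP(y,s+\lambda^2)-K_1$$
lie in $\mathcal S^{-4}$.

We next construct $Z\in\mathbb RK_1+\mathcal S^{-3}$ of type $1$ with
$$HZ\ge c_0\rho^{-5},\qquad Z\ge c_0\rho^{-3}\ \text{ on }\{y=0\}\cup\{s=0\}.\tag{16}$$
Put $\varsigma=1+s$ and $\xi=y/\sqrt\varsigma$. Choose a smooth $U>0$ equal to $1-\xi^2$ near zero and to $\xi^{-3}+13\xi^{-5}$ for large $\xi$. Set
$$Z_0=\varsigma^{-3/2}U(\xi)+C_1(1-\varsigma^{-1/2})K_1.$$
Then
$$\varsigma^{5/2}HZ_0=\Big(-U''-\tfrac\xi2U'-\tfrac32U\Big)+\frac{C_1}{4\sqrt\pi}\,\xi e^{-\xi^2/4}.$$
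The bracket is positive near zero and equals $\xi^{-5}-390\xi^{-7}$ for large $\xi$. So $Z_0$ satisfies (16) when $C_1$ is large.

By (5), filtering with $A\Phi(A\,\cdot)$ changes $Z_0$ and $P_1$ by Schwartz functions that tend to zero as $A\to\infty$. For large $A$, the filtered $P_1+Z_0$ is therefore a profile, and $\kappa<\infty$. Dilating the filtered $Z_0$ gives $Z$.

Finally, dilate a nearly optimal profile to type slightly below $2$, and add a small positive multiple of $Z$. This gives the required strict profiles.

**(ii)** Fix a small $\delta>0$. Constants in Steps 1–4 may depend on $\delta$, but not on the parameter $M$ introduced below.

*Step 1: Smoothing.* For $y\in\mathbb R$, set
$$V^0(y,s)=P(y,s+\delta)+(e^{\delta\partial^2}D_s)(y).$$
Every $y$-derivative of the Dirichlet heat kernel at time $\delta$ is bounded by $Cy'$, where $y'$ is the integration variable. So all $y$-derivatives of $V^0$ are bounded.

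We also have $V^0=P(\cdot,\delta)+e^{\delta\partial^2}(P(\cdot,s)+D_s)$, with the Dirichlet semigroup. Bounded pointwise limits preserve type, so $V^0$ and its $y$-derivatives have type $2$. By Bernstein's inequality, all derivatives of $V^0$ in $(y,s)$ are bounded. The second condition in (4) gives $HV^0\ge0$ for $y\ge0$.

*Step 2: Averaging over dilations.* Let $\nu$ be a smooth probability density supported in $[1-\delta,1]$, and put
$$V(y,s)=\int V^0(\lambda y,\lambda^2s)\,\nu(\lambda)\,d\lambda.$$
This function has type $2$ and bounded derivatives. On the integrand, $y\partial_y=\lambda\partial_\lambda-2s\partial_s$. Integrating by parts in $\lambda$ gives
$$|\partial_y^k\partial_s^jV|\le C(1+|y|)^{-k}(1+s)^k.\tag{17}$$

The functions $E=V-P(y,s+\delta)$ and $R=HE=HV$ are odd in $y$ and nonnegative for $y\ge0$. With $c'=(c+\delta)/(1-\delta)^2$, we have $\int_0^\infty yE\,dy\le c'-\delta$ for every $s$. The Dirichlet semigroup preserves the first moment, so Duhamel's formula yields
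$$\int_0^\infty yE(y,0)\,dy+\int_0^\infty\!\!\int_0^\infty yR\,dy\,ds\le c'-\delta.\tag{18}$$

*Step 3: Truncating the data.* Choose an even Schwartz function $\chi$ with $0\le\chi\le1$, $\chi(0)=1$ and Fourier support in $[-1,1]$. For $M\ge1/\delta$, put $\chi_M=\chi(y/M)\chi(\sqrt s/M)$.

Let $E^M$ solve the heat equation with initial value $\chi_ME(\cdot,0)$ and source $\chi_MR$. These data are odd and Schwartz. Let $m_M\le c'-\delta$ be their total first moment, as on the left of (18). We claim that
$$E^M-m_MK_1\in\mathcal S^{-4}.$$

Choose an odd Schwartz function $\psi$ with $\int_0^\infty y\psi\,dy=1$, and put
$$f(s)=-\int_s^\infty\!\!\int_0^\infty y\chi_MR\,dy\,ds'.$$
The initial value and source of $E^M-m_MK_1-f\psi$ have vanishing $y$-moments of orders $0,1,2$ over $\mathbb R$. They are therefore third $y$-derivatives of Schwartz functions.

It remains to note that any solution with Schwartz data lies in $\mathcal S^{-1}$. For $y$-derivatives, this follows from Duhamel's formula and the bounds
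$$|\partial_y^ke^{u\partial^2}\phi|\le C(1+u+y^2)^{-(1+k)/2},\qquad1+s+y^2\le(1+u)(1+s-u+y^2),$$
valid for Schwartz $\phi$ and $0\le u\le s$. The equation then bounds the time derivatives. This proves the claim.

Thus $V^M=P(y,s+\delta)+E^M$ satisfies (3) and has the form of a profile of cost $\delta+m_M\le c'$. Only the type condition is missing.

*Step 4: The high frequencies are small.* Use the filter $\Pi$ with $\beta=2+\delta$ and $\beta'=2+2\delta$. We claim that
$$(I-\Pi)V^M\to0\quad\text{in the Schwartz topology as }M\to\infty.\tag{19}$$
Since $\Pi V=V$, it suffices to treat $G=V-V^M$.

The data of $G$ are $(1-\chi_M)E(\cdot,0)$ and $(1-\chi_M)R$, and the source has type $\beta$. By (17) and $|1-\chi_M|\le C(|y|+\sqrt s)/M$, their $k$-th $y$-derivatives at $s=r^2$ are bounded by
$$CM^{-1}(1+|y|)^{1-k}(1+|r|)^Ce^{\beta|\operatorname{Im}r|}.\tag{20}$$
This holds first for real $r$, and then for complex $r$ by the Phragmén–Lindelöf principle.

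The formula
$$G(s)=e^{s\partial^2}G(0)+s\int_0^1e^{(1-\lambda)s\partial^2}(HG)(\lambda s)\,d\lambda$$
extends $G$ holomorphically to $\operatorname{Re}s>0$. For $|\arg u|\le\pi/4$, the heat kernel is bounded by $C|u|^{-1/2}e^{-y^2/(8|u|)}$. Hence $\partial_y^kG(y,r^2)$ also satisfies (20) on the sector $|\arg r|\le\pi/8$.

Let $J$ denote integration from $0$ to $s$, and put $G_l=(J\partial_y^2)^lG$. The function $G-G_1=G(\cdot,0)+JHG$ has type $\beta$. By iteration, so does $G-G_l$. Therefore
$$(I-\Pi)G=(I-\Pi)G_l\quad\text{for every }l.$$
On the sector,
$$|\partial_y^kG_l(y,r^2)|\le CM^{-1}(1+|y|)^{1-2l}|r|^{2l}(1+|r|)^Ce^{\beta|\operatorname{Im}r|}.$$

Insert $e^{-\varepsilon|r|}$ in the Fourier integral, rotate the contours, and let $\varepsilon\to0$. For $\xi>\beta$, the Fourier transform in $r$ is
$$\hat G_l(y,\xi)=\sum_\pm\int_0^{\infty e^{\pm i\pi/8}}G_l(y,r^2)e^{\pm i\xi r}\,dr,$$
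and it is even in $\xi$. The support of $1-\hat\Phi$ has positive distance from $[-\beta,\beta]$. So every $(y,\xi)$-derivative of $(1-\hat\Phi)\hat G_l$ is bounded by
$$CM^{-1}(1+|y|)^{1-2l}(1+|\xi|)^{-2l}.$$
The function $(1-\hat\Phi)\hat G_l$ does not depend on $l$, so (19) follows.

*Step 5: Conclusion.* By (16) and (19), $\Pi V^M+\delta Z$ is a profile for large $M$. Its type is $2+2\delta$. Its cost is at most $c'+C\delta$, where $C$ depends only on $Z$. Letting $\delta\to0$ gives $\kappa\le c$. ∎

### Proof of Lemma 3

Use coordinates $(\omega,g)$ on a two-sided collar $|g|<2z_0$ of $\partial\mathcal X$. On the inner half of the collar, tameness is equivalent to
$$|\partial_\omega^\alpha\partial_z^kf(\omega,z)|\le CN^{C_0}(z+1/N)^{-k}.$$
All operations below are linear and leave $t$ untouched.

**(i)** Let $\chi(x)$ equal $1$ near $\partial\mathcal X$ and be supported in the part $|g|<z_0$ of the collar. Let $\chi_1(z)$ equal $1$ on $[0,z_0]$ and be supported in $[0,2z_0)$. Then
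$$F(x,z)=\chi(x)\chi_1(z)f(\omega(x),z)+(1-\chi(x))\mathbf 1_{\mathcal X}(x)f(x)$$
is a lift. If $f$ vanishes on the boundary, then $f(\omega,z)/z=\int_0^1(\partial_zf)(\omega,\lambda z)\,d\lambda$. This is tame because $\lambda/(\lambda z+1/N)\le1/(z+1/N)$.

**(ii)** Parametrize each $x_i$ by a cosine, and put $z=\sin^2(\vartheta/2)$. By the chain rule, $\partial_\vartheta^kF$ is a sum of terms $\partial_z^lF\cdot O(z^{(l-k/2)_+})$ with $l\le k$. Hence it is $O(N^{C_0+k/2})$, and the same holds after differentiation in $x$.

The Chebyshev coefficient of index $(\alpha,j)$ is therefore
$$O\big(N^{C_0}(1+|\alpha|)^{-k}(1+j/\sqrt N)^{-k}\big)\quad\text{for every }k.$$
Keep the terms with $|\alpha|\le N^\theta$ and $j\le N^{1/2+\theta}$. The remainder is negligible, and by Markov's inequality so are its derivatives.

**(iii)** By a fixed partition of unity, it suffices to divide locally. Away from the graph, divide directly. Near a point of the graph with $z>0$, apply Taylor's formula in $z$. Near a point of the graph with $z=0$, write $x=(\omega,g)$ and use $F(\omega,z,z)=0$ to get
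$$F(\omega,g,z)=(g-z)\int_0^1(\partial_gF)\big(\omega,z+\lambda(g-z),z\big)\,d\lambda.$$
In each case the quotient satisfies the bounds defining $\mathcal A$. ∎

## Appendix B

**Proposition 2.** *Every profile of type $2$ has cost at least $3$. By dilation, $\kappa\ge3$.*

**Proof.** Put $\lambda=1/3$ and $\mathcal I(f)=\int_0^\infty e^{-\lambda u}f(-u)\,du$.

*Step 1: An extrapolation bound.* Let $f$ have type $2$ and be nonnegative and integrable on $[0,\infty)$. We show that
$$-\int_0^\infty f\le\mathcal I(f)\le4\int_0^\infty f.\tag{21}$$

By Akhiezer's factorization theorem [16], $f(r^2)=|h(r)|^2$ on $\mathbb R$ for some entire $h$ of exponential type at most $1$. Split $h$ into even and odd parts, and then into real and imaginary parts. This writes $f$ as a sum of terms $A(s)^2$ and $sB(s)^2$, with $A,B$ real and of type $1$.

The Paley–Wiener theorem in the plane, applied to $A(\|z\|^2)$ and $z_1B(\|z\|^2)$, gives
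$$A(r^2)=\int_0^1\alpha_0(k)J_0(kr)k\,dk,\qquad rB(r^2)=\int_0^1\alpha_1(k)J_1(kr)k\,dk.$$
By Parseval's identity, $\int A^2ds=2\int\alpha_0^2k\,dk$ and $\int sB^2ds=2\int\alpha_1^2k\,dk$.

Set $r=i\sqrt u$, apply the Cauchy–Schwarz inequality, and use Weber's integral [18, §13.31] for the modified Bessel functions $I_j$:
$$\int_0^\infty e^{-\lambda u}I_j(k\sqrt u)^2\,du=\lambda^{-1}e^{k^2/(2\lambda)}I_j\big(k^2/(2\lambda)\big).$$
We obtain
$$0\le\mathcal I(A^2)\le t_0\!\int A^2,\qquad0\le-\mathcal I(sB^2)\le t_1\!\int sB^2,\qquad t_j=\tfrac12\int_0^{3/2}e^xI_j(x)\,dx.$$
At $x=3/2$, we have $2t_0=xe^x(I_0-I_1)$ and $2t_1=e^xI_0-1-2t_0$. Here $I_0=1.6467\ldots$ and $I_1=0.9816\ldots$, so $t_0<2.24$ and $t_1<0.96$. This proves (21).

*Step 2: Two moments of a profile.* Let $V$ have type $2$ and cost $c$. Put $\vartheta(y)=\sin(\sqrt\lambda\,y)/(\sqrt\lambda\,y)$, which lies in $[-\frac14,1]$. The functions
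$$m(s)=\int_0^\infty yV\,dy,\qquad F(s)=\int_0^\infty y\vartheta V\,dy$$
have type $2$. They satisfy $F(0)\le m(0)$, and $m(s)-s\to c$ as $s\to\infty$. Integration by parts gives
$$\begin{aligned}Q&:=m'-1=\int_0^\infty yHV\,dy+V(0,s)-1,\\ q&:=F'+\lambda F-1=\int_0^\infty y\vartheta HV\,dy+V(0,s)-1.\end{aligned}$$
By (3), $Q\ge0$ and $-Q/4\le q\le Q$. Also $c=m(0)+\int_0^\infty Q$.

*Step 3: Conclusion.* The functions $q_+=(4q+Q)/5$ and $q_-=4(Q-q)/5$ are nonnegative, integrable and of type $2$. They satisfy $q=q_+-q_-/4$ and $q_++q_-=Q$. Hence (21) gives $-\mathcal I(q)\le\int_0^\infty Q$.

Since $F$ has type $2$, we have $e^{\lambda s}F(s)\to0$ as $s\to-\infty$. Integrating the equation for $F$ over $(-\infty,0]$ gives $F(0)-1/\lambda=\mathcal I(q)$. Therefore
$$3=\frac1\lambda=F(0)-\mathcal I(q)\le m(0)+\int_0^\infty Q=c.$$
∎
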